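\documentclass[final,3p,fleqn,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,tabularx}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{pro}{Proposition}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\supp}{supp}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ClR}{\mathcal{R}}
\newcommand{\ClK}{\mathcal{K}}
\newcommand{\ClF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Queue replacement principle for arbitrary commuters:\\ a universal control and the networks that admit one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The queue replacement principle (QRP) states that a commuter's delay in the dynamic user equilibrium (DUE) equals the toll charged in the dynamic system optimum (DSO). Beyond a single bottleneck, it has been proved only for special preferences and under conditions on the slope of the schedule delay cost. We ask whether a road manager who knows nothing about the commuters can secure the QRP by controlling when vehicles pass the bottlenecks, and we determine all network layouts on which this is always possible. These are the \emph{nested} layouts, which include all many-to-one and one-to-many trees. On a nested network we construct a real-time control under which the DUE states coincide with the DSO states, with delay in place of toll. This holds for all capacities and for arbitrarily heterogeneous commuters, under the slope assumption of the single bottleneck model alone. We then prove that the resulting travel times are essentially the only ones with this property. On every other layout, there are capacities and free-flow times for which no real-time control can succeed. As applications, we obtain optimal tolls from one observed equilibrium, and a one-parameter booking scheme that attains the DSO exactly when values of time are heterogeneous and unknown.
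\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Background}
At a single bottleneck, a toll that copies the equilibrium queueing delay removes the queue and leaves every commuter's cost unchanged \citep{Vickrey1969,Hendrickson1981}. When costs are measured in time, this remains true for heterogeneous schedule preferences \citep{Iryo2007,Akamatsu2021}. \citet{Sakai2022} named this identity between delay and optimal toll the queue replacement principle (QRP). It is useful in three ways. The dynamic user equilibrium (DUE) can be computed from the linear program that describes the dynamic system optimum (DSO). Optimal tolls can be measured on the road without estimating preferences. Finally, charging those tolls harms nobody.

In networks the principle is much more fragile. \citet{Sakai2022} proved it for a corridor with capacities $\mu_1>\mu_2>\cdots$, numbered from the destination, when all schedule delay costs are multiples $\beta c(t)$ of one function, with $\max\beta=1$. Their sufficient condition includes
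\begin{align}
\dot c(t)<\mu_i/\mu_{i+1}-1. \label{eq:slope}
\end{align}
Where two lanes widen to three, \eqref{eq:slope} requires a minute of lateness to cost less than half a minute of travel. The standard estimate is about $2.4$ minutes \citep{Small1982}. \citet{Sakai2022} left open whether the QRP extends to other kinds of heterogeneity, to trees and to the evening commute.

The difficulty comes from the way queues interact. Under the first-in-first-out (FIFO) discipline, a growing or shrinking queue stretches or compresses the flow released by the bottlenecks upstream of it. The capacities that commuters face in equilibrium then differ from those in the DSO problem. The on-ramp metering studied by \citet{Sakai2022} removes this distortion, but it divides capacity among the ramps in fixed shares, which suit only certain demands. This suggests treating the queue discipline as a design variable, and asking whether a single discipline can make the QRP hold for \emph{all} demands.

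\subsection{Purpose}
This study answers that question. We allow any control that respects bottleneck capacities and free-flow times. It may hold vehicles anywhere and reorder them at will. It observes departure times and routes, but not preferences, and it charges no money. Our answer has two parts: (I) a construction and (II) its converse.

In part (I), we consider \emph{nested} layouts. In these, the sets of routes using any two bottlenecks are disjoint or ordered by inclusion, and two routes never share two separate stretches of road. We construct the \emph{seniority control}, which gives each commuter the earliest passage not already taken by commuters who were due to pass earlier. Under this control, the DUE states of every population are exactly its DSO states, and delay equals toll (Theorem~\ref{thm:main}).

In part (II), we show that there is essentially no other choice. Any control that secures the QRP for all populations must reproduce the travel times of the seniority control (Theorem~\ref{thm:unique}). Moreover, a layout admits such a real-time control for all capacities and free-flow times if and only if it is nested (Theorem~\ref{thm:class}).

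\subsection{Literature review}
Equilibria at tandem bottlenecks were studied by \citet{Kuwahara1990}, \citet{Arnott1993} and \citet{Akamatsu2015}. \citet{Fu2022} proved the QRP in corridors with homogeneous commuters, and \citet{Sakai2022} added heterogeneous values of schedule delay. Two later studies are the closest to ours. \citet{Sakai2025} treat homogeneous commuters with route choice and test a generalized QRP, instance by instance, with two linear programs. \citet{Sakai2026} treat corridors with distributed preferred arrival times, again under a bound on the slope in terms of the capacity drops. These studies take FIFO bottlenecks as given and restrict the demand. We leave the demand unrestricted and determine the discipline.

It is known that metering and merge priorities change departure time equilibria and can lower their cost \citep{Arnott1993,Lago2007,Shen2010,Lamotte2022}. Optimal dynamic tolls for known preferences were studied by \citet{Frascaria2019}. When preferences are unknown, they can be elicited through permit markets and auctions \citep{Wada2013,Akamatsu2017}, and \citet{Liu2015} studied reservations at a bottleneck. To our knowledge, the existence of a control that makes delays equal optimal tolls for every demand has not been investigated.

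Several ideas that we use come from elsewhere. Serving queues so as to maximize a weighted sum of service rates is due to \citet{Tassiulas1992}, and head-of-line delays were used as the weights by \citet{McKeown1999}. The idea that a suitable traffic control turns delays into shadow prices appears in the static signal policy of \citet{Smith1980} and in the heavy-traffic model of ramp metering of \citet{Kelly2010}. Neither has departure time choice. \citet{Holt1982} viewed a waiting line as an auction. Nested capacity constraints form a polymatroid \citep{Edmonds1970}, and Lemma~\ref{lem:exchange} below is a form of the substitutes property \citep{Kelso1982}. Testing one mechanism against several preference profiles, as we do in part (II), is the method of implementation theory \citep{Maskin1999}.

The new results are the following.
\begin{description}
\item[(1) A well-posed real-time control:] The seniority rule determines a unique traffic flow. It can be carried out with arbitrary free-flow times, without any forecast.
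\item[(2) The QRP for arbitrary commuters:] Under this control a DUE exists, and every DUE satisfies the QRP. Preferred arrival times, shapes of schedule delay costs and route sets may all differ across commuters.
\item[(3) Uniqueness and classification:] The control is essentially unique, and nestedness is necessary.
\item[(4) Pricing without demand information:] We derive pricing schemes that are exactly optimal and need no estimate of demand.
\end{description}

\subsection{Structure of this paper}
Section~\ref{sec:model} defines networks, commuters and controls, and Section~\ref{sec:dso} treats the DSO problem. Sections~\ref{sec:due} and~\ref{sec:limits} contain parts (I) and (II). Section~\ref{sec:app} turns to pricing, and Section~\ref{sec:conc} concludes. The proofs are collected in the appendix.

\section{Model settings}\label{sec:model}

\subsection{Networks and commuters}
A \emph{layout} is a finite directed graph together with a set $\ClR$ of routes, each a simple directed path with at least one link. Let $\ClR_\ell$ be the set of routes that use link $\ell$. We discard unused links. A layout becomes a \emph{network} when each link $\ell$ is given a bottleneck of capacity $\mu_\ell\in(0,\infty)$ at its entrance, followed by a free-flow time $d_\ell\ge0$.

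\begin{dfn}[Nested layout]
A layout is \emph{nested} if
\begin{itemize}
\item[(N1)] for any links $\ell$ and $m$, the sets $\ClR_\ell$ and $\ClR_m$ are disjoint or one contains the other; and
\item[(N2)] the links common to any two routes are consecutive on each of them.
\end{itemize}
\end{dfn}
\noindent
The corridor of \citet{Sakai2022} is nested. So are all many-to-one trees, all one-to-many trees, and link-disjoint unions of these. A freeway violates (N1) if one route leaves and another joins between two bottlenecks while a third route passes both.

A \emph{population} consists of a compact metric space $\ClK$ of types, a finite nonzero measure $Q$ on $\ClK$ with full support, and the following data. Route $r$ is available to the types in a closed and open set $\ClK_r$, and these sets cover $\ClK$. A continuous function $c_r(k,t)$ on $\ClK_r\times\RR$ gives the sum of the free-flow and schedule delay costs, where $t$ indexes the arrival time. Finitely many groups are the special case of finite $\ClK$.

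\begin{asm}\label{asm:cost}
The function $t+c_r(k,t)$ is strictly increasing in $t$, and $c_r(k,t)\to\infty$ uniformly in $k$ as $|t|\to\infty$.
\end{asm}
\noindent
The first part is the usual condition $\dot c>-1$ \citep{Lindsey2004}. We impose no convexity, no common preferred time and no upper bound on the slope. Costs are measured in units of the commuter's own waiting time, so that they are proportional to money costs when the value of time is common. Section~\ref{sec:app} treats money costs with heterogeneous values of time.

\subsection{Formulation in a free-flow coordinate system}
Fix a reference point on each route. A commuter's \emph{stamp} $s$ is the clock time at which he or she would pass that point if never delayed. The commuter's \emph{slot} $t$ is the stamp plus the total delay. Up to constants that depend on the route, $s$ is the departure time and $t$ is the arrival time. The trip cost is
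\begin{align}
(t-s)+c_r(k,t). \label{eq:trip}
\end{align}
Let $\delta_{r\ell}$ be the signed free-flow time from the reference point of $r$ to bottleneck $\ell$. Changing a reference point only translates the time axis of that route.

In a nested layout, the maximal sets among the $\ClR_\ell$ partition $\ClR$. For each maximal set we choose one link used by exactly those routes and call it their \emph{trunk}. We take the entrance of the trunk as the reference point.

\begin{lem}\label{lem:trunk}
In a nested layout, all routes through a link $\ell$ have the same trunk and follow the same path between $\ell$ and the trunk. Hence $\delta_{r\ell}$ does not depend on $r$. The sets $\ClR_\ell$ are nondecreasing along a route up to its trunk.
\end{lem}

\subsection{Physical conditions for a traffic control}
A \emph{departure pattern} is a family $A=(A_r)$, where $A_r(s)$ is the mass of commuters on route $r$ with stamps at most $s$. The measures $\dd A_r$ are finite and have bounded support. As usual we exclude mass departures, so each $A_r$ is continuous.

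\begin{dfn}[Control]
A \emph{control} assigns to every departure pattern $A$ Borel functions $\tau_{r\ell},T_r\colon\RR\to\RR$. A commuter on route $r=(\ell_1,\dots,\ell_n)$ with stamp $s$ passes bottleneck $\ell$ at clock time $\tau_{r\ell}(s)+\delta_{r\ell}$ and receives the slot $T_r(s)$. We require
\begin{align}
&s\le\tau_{r\ell_1}(s)\le\dots\le\tau_{r\ell_n}(s)\le T_r(s) &&\forall r,\ \forall s,\label{eq:order}\\
&\sum_{r\in\ClR_\ell}\dd A_r\{s:\tau_{r\ell}(s)+\delta_{r\ell}\in I\}\le\mu_\ell|I| &&\forall\ell,\ \forall\text{ intervals } I.\label{eq:cap}
\end{align}
The control is \emph{real-time} if the following holds whenever two patterns have the same departures up to clock time $z$: every passage or arrival that occurs before $z$ under one pattern occurs at the same time under the other.
\end{dfn}
\noindent
FIFO point queues, ramp metering and merge priorities are all controls. A control may be tailored to the network, but it learns about the population only through $A$.

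\section{Dynamic system optimal problem}\label{sec:dso}
This section formulates the DSO problem and establishes the properties of optimal tolls that we need.

\subsection{Formulation of the DSO problem}
As in \citet{Fu2022} and \citet{Sakai2022}, the DSO is the best state without queues. A flow $q=(q_r(t))\ge0$ is \emph{feasible} if $\sum_{r\in\ClR_\ell}q_r(z-\delta_{r\ell})\le\mu_\ell$ for every $\ell$ and almost every (a.e.) $z$. An \emph{assignment} is a measure $x$ on the triples $(k,r,t)$ with $k\in\ClK_r$ whose type marginal is $Q$ and whose slot marginals have densities $q_r$ that form a feasible flow. The problem is
\begin{align}
\text{[DSO]}\qquad \min\int c_r(k,t)\,\dd x\quad\text{over all assignments } x.
\end{align}
For Borel functions $P_r\colon\RR\to[0,\infty)$, let $\rho_P(k)=\inf\{c_r(k,t)+P_r(t):\ k\in\ClK_r,\ t\in\RR\}$. We call $(x,P)$ an \emph{optimal pair}, and $P$ an \emph{optimal toll}, if $x$ is an assignment and
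\begin{itemize}
\item[(O1)] $c_r(k,t)+P_r(t)=\rho_P(k)$ for $x$-a.e.\ $(k,r,t)$;
\item[(O2)] the flow $q$ of $x$ maximizes $\int P(t)\cdot q(t)\,\dd t$ over all feasible flows.
\end{itemize}
These are the optimality conditions of [DSO] written with route tolls. In particular, (O2) holds when $P$ is a sum of nonnegative bottleneck tolls that vanish whenever the bottleneck is not saturated.

\begin{lem}\label{lem:dso}
Let $(x,P)$ be an optimal pair on any network.

\noindent(a) An assignment $x'$ solves [DSO] if and only if $(x',P)$ is an optimal pair.

\noindent(b) The function $\rho_P$ is continuous. The functions
\begin{align}
u_r(t)=\max\Big\{0,\ \max_{k\in\ClK_r}\big[\rho_P(k)-c_r(k,t)\big]\Big\} \label{eq:u}
\end{align}
are continuous with bounded support, and $g_r(t)=t-u_r(t)$ is an increasing bijection of $\RR$.

\noindent(c) We have $u_r\le P_r$, with equality for a.e.\ $t$ with $q_r(t)>0$. The pair $(x,u)$ is optimal and $\rho_u=\rho_P$.
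\end{lem}

\subsection{Optimal tolls in nested networks}
Suppose that the layout is nested. For $S=\ClR$ or $S=\ClR_\ell$, define the polytope
\begin{align}
\ClF(S)=\Big\{q\in\RR_+^S:\ \sum_{r\in\ClR_m}q_r\le\mu_m\ \text{ for every link } m \text{ with } \ClR_m\subseteq S\Big\}.
\end{align}
By Lemma~\ref{lem:trunk}, a flow is feasible exactly when $q(t)\in\ClF(\ClR)$ a.e. Condition (O2) therefore says that $q(t)$ maximizes $P(t)\cdot q$ over $\ClF(\ClR)$ for a.e.\ $t$.

This finite-dimensional problem has explicit multipliers. Fix a total order $\succ$ on the links such that $\ClR_m\supsetneq\ClR_\ell$ implies $m\succ\ell$. For $q\in\ClF(\ClR)$ and weights $V\ge0$, set
\begin{align}
n_\ell&=\begin{cases}\min\{V_j: j\in\ClR_\ell,\ q_j>0\}&\text{if } q \text{ saturates } \ell,\\ 0&\text{otherwise,}\end{cases}\label{eq:n}\\
p_\ell&=\big(n_\ell-\max\{n_m: m\succ\ell,\ \ClR_m\supseteq\ClR_\ell\}\big)^+,\qquad \theta_r=\max_{\ell\in r}n_\ell,\label{eq:theta}
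\end{align}
where the maximum of the empty set in \eqref{eq:theta} is $0$.

\begin{lem}\label{lem:theta}
We have $\theta_r=\sum_{\ell\in r}p_\ell$, and $q$ maximizes $\theta\cdot q$ over $\ClF(\ClR)$. If $q$ maximizes $V\cdot q$ over $\ClF(\ClR)$, then $V_r\le\theta_r$ for all $r$, with equality when $q_r>0$.
\end{lem}

\begin{pro}[Solution to the DSO problem]\label{pro:dso}
On a nested network, every population has an optimal pair. If $P$ and $P'$ are optimal tolls, then $\{0\}\cup\{\rho_{P'}(k)-\rho_P(k):k\in\ClK\}$ is an interval. In particular, $\rho_P$ is unique when $\ClK$ is finite.
\end{pro}

\section{Queue replacement principle under the seniority control}\label{sec:due}
We first define the DUE and the QRP for an arbitrary control. We then construct the seniority control and state the main theorem.

\subsection{Formulation of the DUE problem}
Fix a control and a population. Let $y$ be a measure on the triples $(k,r,s)$ with $k\in\ClK_r$ whose type marginal is $Q$ and whose stamp marginals form a departure pattern $A$. Let $T$ be the slot functions that the control assigns to $A$. Then $y$ is a \emph{DUE} if, for $y$-a.e.\ $(k,r,s)$, the pair $(r,s)$ minimizes
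\begin{align}
C_r(k,s)=T_r(s)-s+c_r(k,T_r(s))
\end{align}
over all routes available to $k$ and all stamps in $\RR$.

\begin{dfn}[QRP]\label{dfn:qrp}
A DUE $y$ \emph{satisfies the QRP} if there is an optimal toll $P$ such that
\begin{align}
T_r(s)-s=P_r(T_r(s))\quad\text{and}\quad C_r(k,s)=\rho_P(k)\qquad\text{for $y$-a.e. }(k,r,s).
\end{align}
A control \emph{supports} the QRP if every population has a DUE that satisfies it. The control \emph{enforces} the QRP if, in addition, every DUE of every population satisfies it.
\end{dfn}
\noindent
The definition compares total delay with total toll, as in the on-ramp analysis of \citet[Section~5]{Sakai2022}. In a FIFO corridor, it follows from their bottleneck-by-bottleneck equality. Like theirs, it does not require the DUE and DSO flows to coincide.

\subsection{Seniority control}
In the rest of this section the network is nested. Fix a departure pattern $A$ and a set $S=\ClR$ or $S=\ClR_\ell$. Let $D_r(t)$ be the mass of commuters on route $r$ who receive slots up to $t$, and put
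\begin{align}
h_r(t)=\max\{s\le t:A_r(s)\le D_r(t)\},\qquad W_r(t)=t-h_r(t).
\end{align}
Thus $h_r(t)$ is the stamp of the first commuter still waiting and $W_r(t)$ is that commuter's delay so far. If nobody is waiting, then $W_r(t)=0$.

\begin{dfn}[Seniority schedule]
Lipschitz functions $(D_r)_{r\in S}$ with $0\le D_r\le A_r$ form a \emph{seniority schedule} for $S$ if $q=\dot D$ satisfies
\begin{align}
q(t)\in\argmax_{q\in\ClF(S)}\ W(t)\cdot q\qquad\text{for a.e. } t.\label{eq:rule}
\end{align}
\end{dfn}

\begin{pro}[Well-posedness and comparison]\label{pro:load}
(a) There is exactly one seniority schedule $D^S$. It equals $A$ for all large $t$, and its values up to $z$ depend only on $A_r(s)$ for $r\in S$ and $s\le z$.

\noindent(b) If $S'\subseteq S$ are two such sets, then $D^S_r\le D^{S'}_r$ for every $r\in S'$.
\end{pro}

Write $D=D^{\ClR}$, and let $p_\ell(t)$ and $\theta_r(t)$ be given by \eqref{eq:n} and \eqref{eq:theta} with $q=\dot D(t)$ and $V=W(t)$. The \emph{seniority control} is defined by
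\begin{align}
T_r(s)&=\essinf\{t:\ t-\theta_r(t)>s\},\label{eq:T}\\
\tau_{r\ell}(s)&=\begin{cases}\min\{t\ge s: D_r^{\ClR_\ell}(t)\ge A_r(s)\}&\text{if $\ell$ lies before the trunk,}\\ T_r(s)&\text{otherwise.}\end{cases}\label{eq:tau}
\end{align}
Formula \eqref{eq:T} has a simple meaning. For $t>s$, we have $t-\theta_r(t)\le s$ exactly when some bottleneck on $r$ is filled in slot $t$ by commuters with stamps at most $s$. Each commuter therefore receives the first slot that more senior commuters have left open along the whole route. The formula also specifies what happens to a commuter who deviates to an unused stamp.

\begin{pro}[Real-time implementation]\label{pro:control}
Formulas \eqref{eq:T} and \eqref{eq:tau} define a real-time control. The map $T_r$ carries $\dd A_r$ to $\dd D_r$, and $T_r(s)-s=\theta_r(T_r(s))$ for $\dd A_r$-a.e.\ $s$.
\end{pro}
\noindent
The difficulty here is that an upstream bottleneck must act before some of the competing downstream commuters have left home. Under \eqref{eq:tau}, it ignores them and runs the seniority schedule of its own traffic. Proposition~\ref{pro:load}(b) guarantees that every vehicle still reaches the next bottleneck in time. Vehicles wait in separate lines by route.

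\subsection{Queue replacement principle and the DUE solution}

\begin{thm}[QRP for arbitrary commuters]\label{thm:main}
Consider any population on any nested network under the seniority control.

\noindent(a) In every DUE, the resulting distribution $x$ of $(k,r,T_r(s))$ solves [DSO]. After a change on a null set of slots, $\theta$ is an optimal toll. Almost every commuter's delay equals this toll, and his or her trip cost equals $\rho_\theta(k)$.

\noindent(b) Conversely, for every optimal pair $(x,P)$ there is a DUE that results in $x$, in which almost every commuter with route $r$ and slot $t$ is delayed by $P_r(t)$.

\noindent Hence the seniority control enforces the QRP. With finitely many groups, the equilibrium cost of each group is unique.
\end{thm}
\noindent
All three uses of the QRP thus carry over from the single bottleneck to nested networks. Neither condition \eqref{eq:slope} nor any ordering of capacities or arrival windows is needed. The conclusion is also stronger than Definition~\ref{dfn:qrp} requires, because the arrival flows of the DUE and the DSO coincide.

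\subsection{Comparison with fixed-rate metering}
\citet{Sakai2022} meter ramp $i$ at the rate $\mu_i-\mu_{i+1}$. Under their Assumption~3.1 this is the optimal flow rate, and Theorem~\ref{thm:main}(b) reproduces the flows and delays of their metered equilibrium. For other demands the two controls differ.

For example, let $(\mu_1,\mu_2)=(2,1)$. Ramp 1 has a mass $6$ of commuters with cost $|t|/2$, and ramp 2 has a mass $8$ with cost $|t|/8$. The following flows and tolls satisfy (O1) and (O2):
\begin{align*}
(q_1,q_2)=\begin{cases}(2,0)&|t|<1,\\(1,1)&1<|t|<2,\\(0,1)&2<|t|<5,\end{cases}\qquad
P_1=\Big(1-\frac{|t|}{2}\Big)^+,\qquad P_2=\max\Big\{P_1,\frac{5-|t|}{8}\Big\}.
\end{align*}
The equilibrium costs under the seniority control are therefore $(1,5/8)$. The fixed rates $(1,1)$ create two separate bottlenecks with costs $(3/2,1/2)$, so the QRP fails under fixed-rate metering. The optimum gives the whole peak to ramp 1, and the seniority control finds this allocation from the delays alone.

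\section{Limits of the queue replacement principle}\label{sec:limits}
This section shows that neither the control nor the class of layouts in Theorem~\ref{thm:main} can be changed in an essential way.

\subsection{Uniqueness of the control}

\begin{thm}[Uniqueness]\label{thm:unique}
On a nested network, consider any control that supports the QRP, real-time or not. Let $A$ be the departure pattern of a DUE of some population under the seniority control. Then the two controls assign to $A$ the same slot $T_r(s)$, for every $r$ and $\dd A_r$-a.e.\ $s$.
\end{thm}
\noindent
A manager who wants the QRP for all demands may still choose where vehicles wait. On these departure patterns, however, the manager has no choice about when they arrive.

\subsection{Classification of networks}

\begin{thm}[Classification]\label{thm:class}
For any layout, the following are equivalent:
\begin{itemize}
\item[(a)] the layout is nested;
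\item[(b)] for all capacities and free-flow times, some real-time control supports the QRP;
\item[(c)] for all capacities and free-flow times, some control, real-time or not, enforces the QRP.
\end{itemize}
\end{thm}
\noindent
If the layout is not nested, then one stream of traffic can compete with two others that do not compete with each other. Removing one vehicle from the first stream makes room for a vehicle in each of the other two. This has two consequences.

First, the right allocation at an upstream bottleneck depends on commuters who have not yet departed, which rules out (b). Second, the two side streams may together value a slot more than the first stream does, although neither would outbid it alone. Departure times then do not reveal their joint interest. This rules out (c), even for a control that knows the whole day's departures in advance.

\section{Applications of the QRP to pricing policies}\label{sec:app}
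We now use Theorem~\ref{thm:main} to turn delay into revenue on a nested network. None of the policies requires an estimate of demand.

\subsection{Common value of time}

\begin{thm}[Pareto improvement]\label{thm:pareto}
Suppose that all commuters have value of time $1$, and consider a DUE under the seniority control.

\noindent(a) Let the control be removed and the observed tolls $p_\ell(t)$ of \eqref{eq:theta} be charged, raised on a null set of slots if necessary. Then the same assignment is an equilibrium without queues, and almost every commuter's cost is unchanged.

\noindent(b) Let the control be kept and a fee $\lambda\ge0$ be charged per unit of delay. Then every DUE solves [DSO]. One of them has the same assignment and the same costs as before, with every delay divided by $1+\lambda$. With finitely many groups, the costs are unchanged in every DUE.
\end{thm}
\noindent
Part (a) needs only the flows and delays of one equilibrium. Part (b) needs no prior observation.

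\subsection{Heterogeneous values of time}
When values of time differ, physical delay reveals willingness to wait, which is not willingness to pay. The queue can, however, be made virtual. Let $\hat c_r(k,t)$ be the money cost of an undelayed trip. Let $H$ exceed the free-flow time from every origin to its trunk.

Under \emph{seniority booking}, a commuter who books route $r$ at clock time $s-H$ receives the stamp $s$. The manager computes $T_r(s)$ from the bookings by \eqref{eq:T}. By Proposition~\ref{pro:load}(a), this slot is known before the commuter must leave home. The commuter travels in that slot and pays $\lambda(T_r(s)-s)$. Equilibrium is defined as before, with bookings in place of departures.

\begin{thm}[Exact optimum with unknown values of time]\label{thm:book}
Let $\lambda>0$ be such that $\hat c/\lambda$ satisfies Assumption~\ref{asm:cost}. Then seniority booking has an equilibrium. In every equilibrium there is no physical delay, the assignment minimizes the total money cost $\int\hat c\,\dd x$, and the payments are optimal tolls for $\hat c$.
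\end{thm}
\noindent
The manager only needs a rate $\lambda$ above every commuter's cost per minute of earliness. Since nobody is delayed, $\hat c$ may depend on the departure time as well as the arrival time. The theorem therefore also covers the evening commute on a one-to-many tree.

\subsection{Comparison of policies}
Table~\ref{tab:policies} compares the policies. With a common value of time, they divide the same optimal toll $P$ between delay and payment in different proportions.

\begin{table}[ht]
\centering
\caption{Policies on a nested network.}\label{tab:policies}
\begin{tabular}{llll}
\hline
Policy & Delay & Payment & Assignment minimizes money cost\\
\hline
Seniority control & $P$ & $0$ & for a common value of time\\
With a delay fee $\lambda$ & $P/(1+\lambda)$ & $\lambda P/(1+\lambda)$ & for a common value of time\\
Observed tolls & $0$ & $P$ & for a common value of time\\
Seniority booking & $0$ & $P$ & for arbitrary values of time\\
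\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
We have determined when the QRP can be secured without knowledge of demand. On nested networks, serving commuters by seniority makes every equilibrium a system optimum with delay in place of toll, however heterogeneous the commuters are. The restrictions on preferences in earlier corridor results can therefore be removed by changing the queue discipline. The required discipline is essentially unique, and no other layouts admit one for all capacities and free-flow times.

These results concern controlled queues and do not assert the QRP at uncontrolled FIFO merges. The physical control needs room to store vehicles by route, although the booking scheme does not. The impossibility theorem concerns exact equality, suitably chosen network parameters, and controls that respond to a single departure pattern. How closely the QRP can be approximated on other layouts remains open, as do the effects of limited storage and the day-to-day stability of the equilibria.

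\appendix
\renewcommand{\thelem}{\Alph{section}.\arabic{lem}}

\section{List of notations}
\noindent
\begin{tabularx}{\linewidth}{lX}
\hline
$\ClR$, $\ClR_\ell$ & All routes; routes through link $\ell$\\
$\mu_\ell$, $d_\ell$, $\delta_{r\ell}$ & Capacity; free-flow time; offset of bottleneck $\ell$ on route $r$\\
$\ClK$, $Q$, $c_r(k,t)$ & Types; their distribution; cost of a trip excluding delay and tolls\\
$s$, $t$ & Stamp and slot\\
$\ClF(S)$ & Flow rates allowed by the bottlenecks used only by routes in $S$\\
$x$, $q$, $y$ & Assignment; its flow; distribution of types, routes and stamps\\
$P$, $\rho_P$ & Route tolls; least cost including tolls\\
$u_r$, $g_r$ & Toll defined by \eqref{eq:u}; the map $t\mapsto t-u_r(t)$\\
$A_r$, $D_r$ & Cumulative stamps; cumulative slots\\
$h_r$, $W_r$ & Stamp and delay of the first waiting commuter\\
$p_\ell$, $\theta_r$ & Bottleneck and route tolls defined by \eqref{eq:theta}\\
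$\tau_{r\ell}$, $T_r$ & Passage and slot functions of a control\\
\hline
\end{tabularx}

\section{Proofs of propositions}
For nested networks we write $\Phi(V)=\max\{V\cdot q:q\in\ClF(\ClR)\}$ and $\mu_*=\min_\ell\mu_\ell$. The unit vector of route $r$ is $e_r$.

\subsection{Proof of Lemma~\ref{lem:trunk}}
By (N1), $\ClR_\ell$ lies in exactly one maximal set, so all routes through $\ell$ have the same trunk. Two such routes share both $\ell$ and the trunk. By (N2) their common links form a common subpath, which contains the path between these two links. If $m$ lies on that path, then every route through $\ell$ uses $m$, that is, $\ClR_\ell\subseteq\ClR_m$. \qed

\subsection{Proof of Lemma~\ref{lem:dso}}
For $k\in\ClK_r$, the infimum of $c_r(k,t)+P_r(t)$ over $t$ is at most $\max_k c_r(k,0)+P_r(0)$. By Assumption~\ref{asm:cost}, it may be taken over a compact interval that does not depend on $k$. There $c_r$ is uniformly continuous, so the infimum is continuous in $k$. Because the sets $\ClK_r$ are closed and open, $\rho_P$ is continuous. It follows that $u_r$ is continuous with bounded support. The function $g_r$ is the pointwise minimum, always attained, of the strictly increasing functions $t$ and $t+c_r(k,t)-\rho_P(k)$. It is therefore strictly increasing. This proves (b).

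By (O1), $\int P\cdot q\,\dd t$ is finite. For any assignment $x'$ with flow $q'$,
\begin{align*}
\int c\,\dd x'\ \ge\ \int\rho_P\,\dd Q-\int P\cdot q'\,\dd t\ \ge\ \int\rho_P\,\dd Q-\int P\cdot q\,\dd t\ =\ \int c\,\dd x .
\end{align*}
The two inequalities are equalities exactly when $(x',P)$ satisfies (O1) and (O2), respectively. This proves (a).

The definition of $\rho_P$ gives $u\le P$, and (O1) gives $P_r(t)=\rho_P(k)-c_r(k,t)\le u_r(t)$ for $x$-a.e.\ $(k,r,t)$. Since $\rho_P\le c+u\le c+P$, we have $\rho_u=\rho_P$, and (O1) holds for $u$. Finally, $\int u\cdot q'\le\int P\cdot q'\le\int P\cdot q=\int u\cdot q$ for every feasible $q'$. This proves (c). \qed

\subsection{Proof of Lemma~\ref{lem:theta}}
For $\ell\in r$, condition (N1) shows that the links $m\succ\ell$ with $\ClR_m\supseteq\ClR_\ell$ are exactly the links $m\succ\ell$ on $r$. Hence $\sum_{\ell\in r}p_\ell$ telescopes to $\theta_r$. Since $p_\ell>0$ only on saturated links, $\theta\cdot q'\le\sum_\ell p_\ell\mu_\ell=\theta\cdot q$ for every $q'\in\ClF(\ClR)$.

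Let $q$ maximize $V\cdot q$, and suppose that $V_r>\theta_r$. If no link on $r$ is saturated, then increasing $q_r$ improves $q$. Otherwise, take a saturated link $\ell$ on $r$ with the smallest set $\ClR_\ell$. Some $j\in\ClR_\ell$ has $q_j>0$ and $V_j=n_\ell<V_r$. A link used by $r$ but not by $j$ has a route set strictly inside $\ClR_\ell$, so it is not saturated. Thus $q+\varepsilon(e_r-e_j)$ is feasible and better than $q$ for small $\varepsilon>0$. Both cases are contradictions, so $V_r\le\theta_r$. If $q_r>0$, then $n_\ell\le V_r$ for every $\ell\in r$, which gives equality. \qed

\subsection{Proof of Proposition~\ref{pro:dso}}
We begin with a substitutes property, which is used again for Proposition~\ref{pro:load}. Its proof relies only on (N1), so it remains valid if routes are duplicated.

\begin{lem}\label{lem:exchange}
Let $S'\subseteq S$ each be $\ClR$ or a set $\ClR_\ell$. Let $q$ maximize $V\cdot q$ over $\ClF(S)$ and let $q'$ maximize $V'\cdot q'$ over $\ClF(S')$, for real weights $V$ and $V'$. For $\eta\ge0$, put $E=\{r\in S':V'_r-V_r>\eta\}$. Then $\sum_{r\in E}q_r\le\sum_{r\in E}q'_r$.
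\end{lem}
\begin{proof}
By (N1), the links $m$ with $\ClR_m\subseteq S'$ can be arranged as the arcs of a tree directed toward a root $o$, with larger route sets nearer to $o$, so that those on any route form a path to $o$. For each $r\in S'$, add an arc from $o$ to the start of that path. Vectors in $\RR^{S'}$ then correspond to circulations, in which the arc of $m$ carries the load of link $m$.

Every circulation is a positive combination of simple cycles, each of which traverses its arcs in the direction given by the sign of the circulation \citep[Section~3.5]{Ahuja1993}. Apply this to $q|_{S'}-q'$. A simple cycle passes through $o$ exactly once, so it corresponds to a vector $\zeta$ of the form $e_r$, $-e_r$ or $e_r-e_j$. For small $\varepsilon>0$, the vectors $q|_{S'}-\varepsilon\zeta$ and $q'+\varepsilon\zeta$ have all coordinates and loads between those of $q|_{S'}$ and $q'$. Hence both lie in $\ClF(S')$.

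Let $\zeta=e_r$ or $\zeta=e_r-e_j$. The route set of every other link contains $S'$ or is disjoint from it, so subtracting $\varepsilon\zeta$ does not raise its load. Thus $q-\varepsilon\zeta\in\ClF(S)$, and optimality gives $V\cdot\zeta\ge0\ge V'\cdot\zeta$. If $\zeta=e_r$, this shows that $r\notin E$. If $\zeta=e_r-e_j$, it shows that $r\in E$ implies $j\in E$. So $\sum_{i\in E}\zeta_i\le0$ in both cases, and trivially also when $\zeta=-e_r$. Summing over the cycles proves the lemma.
\end{proof}

\paragraph{Existence for finite $\ClK$}
For $\rho\in\RR^{\ClK}$, define $u$ by \eqref{eq:u} with $\rho$ in place of $\rho_P$. Then
\begin{align}
\Phi(u(t))=\max\Big\{\sum_{r}\sum_{k\in\ClK_r}\big(\rho_k-c_r(k,t)\big)\xi_{kr}:\ \xi\ge0,\ \Big(\sum_k\xi_{kr}\Big)_r\in\ClF(\ClR)\Big\},\label{eq:phi}
\end{align}
so $J(\rho)=\int\Phi(u(t))\,\dd t-\sum_kQ_k\rho_k$ is finite and convex. Put $M=Q(\ClK)$ and $I=[0,2M/\mu_*]$, and let $B$ be the maximum of $|c|$ over all types, routes and $t\in I$. With $\bar\rho=\max\{0,\max_k\rho_k\}$, we have $\Phi(u(t))\ge\mu_*(\bar\rho-B)$ on $I$. Therefore
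\begin{align*}
J(\rho)\ge M\bar\rho+\sum_kQ_k(\bar\rho-\rho_k)-2MB,
\end{align*}
and $J$ has a minimizer $\rho$.

Near this minimizer, the integrand is convex and uniformly Lipschitz in $\rho$ and vanishes outside a bounded interval. Every subgradient of the integral is then the integral of a measurable selection of subgradients of the integrand \citep[Theorem~2.7.2]{Clarke1983}. Thus $0\in\partial J(\rho)$ yields measurable maximizers $\xi(t)$ of \eqref{eq:phi} with $\int\sum_r\xi_{kr}\,\dd t=Q_k$. They define an assignment $x$. A maximizer has $\xi_{kr}>0$ only if $\rho_k-c_r(k,t)=u_r(t)$, and its flow attains $\Phi(u(t))$. Hence $(x,u)$ is optimal and $\rho_u=\rho$.

Since $\mu_*|I|>M$, no link is saturated on a subset of $I$ of positive measure. There $u=0$ a.e., which gives $\rho_k\le B$ for all $k$.

\paragraph{Existence in general}
Take finitely supported measures $Q^n$ of mass $M$ that converge weakly to $Q$, and let $(x^n,u^n)$ be the pairs just constructed. By the bound $\rho_k\le B$ and Assumption~\ref{asm:cost}, all $x^n$ and $u^n$ are supported on one compact interval of slots, and the $u^n$ are uniformly bounded and equicontinuous. Along a subsequence, $u^n\to P$ uniformly, $x^n\to x$ weakly, and $q^n\to q$ weakly$^*$ in $L^\infty$. Then $x$ is an assignment with flow $q$, and $\rho_{u^n}\to\rho_P$ uniformly on $\ClK$. The identities $\int(c+u^n-\rho_{u^n})\,\dd x^n=0$ and $\int u^n\cdot q^n\,\dd t=\int\Phi(u^n)\,\dd t$ pass to the limit and give (O1) and (O2).

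\paragraph{The interval property}
Suppose that the compact set in the statement is not an interval. After exchanging $P$ and $P'$ if necessary, there are $0\le a<b$ such that $\rho_{P'}-\rho_P$ takes no value in $(a,b)$ and $\ClK^*=\{\rho_{P'}-\rho_P\ge b\}$ is nonempty. The set $\ClK^*$ is closed and open, so $Q(\ClK^*)>0$. Fix a solution $x$ of [DSO]. By Lemma~\ref{lem:dso}(a), it forms an optimal pair with both $P$ and $P'$.

Give each route that is available to some type in $\ClK^*$ a starred copy, and move the flow of those types to it. Let $\tilde q(t)$ be the resulting flow. On a starred copy, let the weight $V(t)$ be the maximum of $\rho_P(k)-c_r(k,t)$ over $\ClK_r\cap\ClK^*$. On an original route, let it be \eqref{eq:u} with the inner maximum restricted to $\ClK_r\setminus\ClK^*$. Define $V'(t)$ in the same way from $\rho_{P'}$. These weights are continuous. Moreover, $V'-V\ge b$ on the starred copies and $V'-V\le a$ on the originals.

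The largest $V$-weight among the copies of $r$ is $u_r(t)$. By (O1), it is attained by each copy that carries flow, for a.e.\ $t$. Hence $\tilde q(t)$ maximizes $V(t)\cdot\tilde q$, and likewise $V'(t)\cdot\tilde q$, for all $t$ in a set $G$ of full measure.

Split $G$ according to whether the total starred flow is positive or zero. Both parts are nonempty, since $0<Q(\ClK^*)$ and $x$ has bounded support. Their closures cover $\RR$, so they intersect. We can therefore take $t$ in the first part and $t'$ in the second so close that $V'(t')-V(t)>(a+b)/2$ exactly on the starred copies. By Lemma~\ref{lem:exchange}, the starred flow at $t$ is at most that at $t'$, which is zero. This is a contradiction. \qed

\subsection{Proof of Proposition~\ref{pro:load}}
For nondecreasing Lipschitz $D$ with $0\le D\le A$, the function $h_r$ is nondecreasing and satisfies $A_r(h_r(t))=D_r(t)$. We first show that any other function with this last property may be used to check \eqref{eq:rule}.

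\begin{lem}\label{lem:flat}
Let $D$ be nondecreasing and Lipschitz, and let $\tilde h_r(t)\le t$ satisfy $A_r(\tilde h_r(t))=D_r(t)$. Then $\tilde h_r\le h_r$, with equality for a.e.\ $t$ with $q_r(t)>0$. If $q(t)$ maximizes $\sum_r(t-\tilde h_r(t))q_r$ over $\ClF(S)$ for a.e.\ $t$, then $D$ is a seniority schedule.
\end{lem}
\begin{proof}
The inequality follows from the definition of $h_r$. It can be strict only when $D_r(t)$ is a value that $A_r$ takes on a whole interval. There are countably many such values, and $q_r=0$ a.e.\ on each level set of $D_r$. Replacing $\tilde h$ by $h$ therefore only lowers the weights of routes without flow, and this preserves optimality.
\end{proof}

\paragraph{Existence}
Choose $a$ below all stamps and put $A^n_r(s)=A_r(s)+(s-a)/n$, which is an increasing bijection of $\RR$. Consider
\begin{align*}
\dot D^n(t)\in\argmax_{q\in\ClF(S)}\sum_{r}\big(t-h^n_r(t)\big)q_r,\qquad h^n_r=(A^n_r)^{-1}\circ D^n_r,\qquad D^n(a)=0 .
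\end{align*}
As a function of $(t,D^n)$, the right-hand side is bounded and upper semicontinuous, with nonempty compact convex values. Such a differential inclusion has a Lipschitz solution on $[a,\infty)$ \citep[Chapter~2]{Aubin1984}. The functions $h_r^n$ are continuous and nondecreasing. A route with negative weight receives no flow, so $h^n_r$ is constant on any interval where $h^n_r(t)>t$. Hence $a\le h^n_r(t)\le t$.

Along a subsequence, $D^n\to D$ locally uniformly, $\dot D^n\to q=\dot D$ weakly$^*$, and $h^n\to\tilde h$ pointwise by Helly's theorem. In the limit, $q(t)\in\ClF(S)$ a.e., $\tilde h_r(t)\le t$ and $A_r(\tilde h_r(t))=D_r(t)$. The weights converge in $L^1$ on bounded intervals. Hence, on each such interval, the integral of $\sum_r(t-\tilde h_r)q_r$ equals the integral of its pointwise maximum over $\ClF(S)$. So $q(t)$ is a maximizer a.e. Put $D=0$ and $\tilde h(t)=t$ before $a$, and apply Lemma~\ref{lem:flat}.

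\paragraph{Comparison and uniqueness}
Let $D$ and $D'$ be seniority schedules for $S$ and $S'\subseteq S$, for departure patterns that agree on $S'$ up to $z$. For $r\in S'$ and $t\le z$, the definition of $h_r$ shows that $W'_r(t)>W_r(t)$ if and only if $D_r(t)>D'_r(t)$. Lemma~\ref{lem:exchange} with $\eta=0$ gives
\begin{align*}
\frac{\dd}{\dd t}\sum_{r\in S'}(D_r-D'_r)^+=\sum_{r\in S':\,D_r>D_r'}(q_r-q'_r)\le0\qquad\text{for a.e. } t\le z.
\end{align*}
The differentiated sum vanishes for very negative $t$, so $D_r\le D'_r$ up to $z$. This proves (b). Taking $S'=S$ and exchanging $D$ and $D'$ proves uniqueness and the statement about dependence.

Finally, if $D(t)\ne A(t)$, then some weight is positive. Some link is then saturated, and the total flow is at least $\mu_*$. Hence $D=A$ for all large $t$. \qed

\subsection{Proof of Proposition~\ref{pro:control}}
For any seniority schedule,
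\begin{align*}
\{t:D_r(t)<A_r(s)\}\subseteq\{t:h_r(t)\le s\}\subseteq\{t:D_r(t)\le A_r(s)\}.
\end{align*}
Both outer sets have $\dd D_r$-measure $A_r(s)$, so $h_r$ carries $\dd D_r$ to $\dd A_r$. If $\dot D_r(t)$ exists and is positive, then
\begin{align}
D_r(t')<D_r(t)<D_r(t'')\quad\text{and}\quad h_r(t')<h_r(t)<h_r(t'')\qquad\text{whenever } t'<t<t''.\label{eq:strict}
\end{align}

For a link $\ell$ before the trunk, apply these facts to $D^{\ClR_\ell}$. They give $\tau_{r\ell}(h_r(t))=t$ at such $t$, so $\tau_{r\ell}$ carries $\dd A_r$ to $\dd D_r^{\ClR_\ell}$. Since $\ClF(\ClR_\ell)$ includes the constraint of link $\ell$, condition \eqref{eq:cap} holds at $\ell$.

Now apply them to $D=D^{\ClR}$. By Lemma~\ref{lem:theta}, for a.e.\ $t$,
\begin{align}
t-\theta_r(t)\le h_r(t),\qquad\text{with equality if } q_r(t)>0.\label{eq:cut}
\end{align}
Fix $t$ with $q_r(t)>0$. Almost every $t'<t$ has $t'-\theta_r(t')<h_r(t)$. Every interval $(t,t'')$ contains a set of positive measure on which $q_r>0$, and on which $t'-\theta_r(t')=h_r(t')>h_r(t)$. Therefore
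\begin{align}
T_r(h_r(t))=t\qquad\text{for $\dd D_r$-a.e. } t.\label{eq:inv}
\end{align}
Together with \eqref{eq:cut}, this proves both assertions about $T_r$. It also proves \eqref{eq:cap} at the trunk and at the links after it.

We next verify \eqref{eq:order} for every $s$. Since $\theta\ge0$ and $\theta=0$ for large $t$, we have $s\le T_r(s)<\infty$. By \eqref{eq:cut}, there are $t\ge T_r(s)$ arbitrarily close to $T_r(s)$ with $h_r(t)>s$. Hence $D_r(T_r(s))\ge A_r(s)$. By Lemma~\ref{lem:trunk} and Proposition~\ref{pro:load}(b), the curves $D_r^{\ClR_\ell}$ can only fall as $\ell$ approaches the trunk, and they all dominate $D_r$. This gives \eqref{eq:order}.

Finally, suppose that two patterns have the same departures up to clock time $z$. Let $\ell$ be a trunk or a link before one. Every route $r\in\ClR_\ell$ starts at or before $\ell$, so its two curves $A_r$ agree up to the stamp $z-\delta_{r\ell}$. By Proposition~\ref{pro:load}(a), so do the two schedules $D^{\ClR_\ell}$. This settles the links before the trunk. The polytope $\ClF(\ClR)$ is the product of the polytopes $\ClF(\ClR_\ell)$ over the trunks $\ell$, so $\theta_r$ is determined by the schedule of the trunk of $r$. The two functions $\min\{T_r,z\}$ therefore coincide. No delay occurs after the trunk, so the control is real-time. \qed

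\subsection{Proof of Theorem~\ref{thm:main}}
(a) Let $y$ be a DUE, and let $\rho(k)$ be the infimum of $C_r(k,s)$ over the choices of type $k$. It is bounded above, as the choice $s=0$ shows. By Proposition~\ref{pro:control}, $x$ is an assignment with flow $q=\dot D$.

By \eqref{eq:T}, there is a null set outside which $t-\theta_r(t)>s$ implies $t\ge T_r(s)$, for every $r$ and every rational $s$. For such $t$ and $s$, and for $k\in\ClK_r$, Assumption~\ref{asm:cost} gives
\begin{align*}
\rho(k)\le T_r(s)-s+c_r(k,T_r(s))\le t-s+c_r(k,t).
\end{align*}
Letting $s$ increase to $t-\theta_r(t)$, we obtain $\rho(k)\le c_r(k,t)+\theta_r(t)$. On the null set, make all $p_\ell$ so large that this inequality holds there as well.

For $y$-a.e.\ commuter, the trip cost is $\rho(k)$, and the delay is $\theta_r(T_r(s))$ by Proposition~\ref{pro:control}. The inequality is thus an equality $x$-a.e. This gives (O1) and $\rho=\rho_\theta$ a.e. Condition (O2) follows from Lemma~\ref{lem:theta}, and $x$ solves [DSO] by Lemma~\ref{lem:dso}(a).

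(b) Let $q$ be the flow of $x$, let $D_r(t)=\int_{-\infty}^tq_r$, and take $u$ and $g$ from Lemma~\ref{lem:dso}. Let $y$ be the image of $x$ under $(k,r,t)\mapsto(k,r,g_r(t))$. Its stamp distributions $A_r=D_r\circ g_r^{-1}$ form a departure pattern. We have $g_r(t)\le t$ and $A_r(g_r(t))=D_r(t)$, and $q(t)$ maximizes $u(t)\cdot q$ a.e. By Lemma~\ref{lem:flat} and uniqueness, $D$ is the seniority schedule of $A$, and $h_r=g_r$ a.e.\ where $q_r>0$.

By \eqref{eq:inv}, $T_r(g_r(t))=t$ for $x$-a.e.\ $(k,r,t)$. Thus $y$ results in $x$. Almost every commuter has delay $u_r(t)=P_r(t)$ and trip cost $\rho_P(k)$.

It remains to exclude profitable deviations. The weights $W(t)$ and $u(t)$ agree on the routes with flow, so they give the same $\theta(t)$. Lemma~\ref{lem:theta} with $V=u(t)$ yields $t-\theta_r(t)\le g_r(t)$ for a.e.\ $t$. Hence $T_r(s)\ge t_s:=g_r^{-1}(s)$ for every $r$ and every $s$. By Assumption~\ref{asm:cost},
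\begin{align*}
C_r(k,s)\ge t_s-s+c_r(k,t_s)=u_r(t_s)+c_r(k,t_s)\ge\rho_P(k).
\end{align*}
So $y$ is a DUE. The last two assertions of the theorem follow from (a), (b) and Proposition~\ref{pro:dso}. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}
We construct populations for which the QRP determines every commuter's departure and arrival. The construction applies on any network.

Let $q\ne0$ be a feasible flow with bounded support. Let $u_r\ge0$ be continuous functions with bounded support such that each $g_r(t)=t-u_r(t)$ is strictly increasing and $q$ maximizes $\int u\cdot q\,\dd t$. Put $A_r(g_r(t))=\int_{-\infty}^tq_r$. The \emph{test population} $\Pi(q,u)$ has types $(r,a)$ with $a\in\supp\dd A_r$, distributed according to $\dd A_r$. Type $(r,a)$ can use only route $r$, at the cost
\begin{align}
c_r(a,t)=\psi(g_r(t)-a)-u_r(t),\qquad \psi(v)=\tfrac{1}{10}\big(\sqrt{1+v^2}-1\big).\label{eq:test}
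\end{align}
Assumption~\ref{asm:cost} holds because $t+c_r=g_r+\psi(g_r-a)$ and $|\psi'|<1$. Let $x^\circ$ give type $(r,a)$ the slot $t_a=g_r^{-1}(a)$. Then $(x^\circ,u)$ is an optimal pair with $\rho_u=0$.

Call a slot $t$ of route $r$ \emph{slack} if $q_r(t)>0$ and a trip in that slot meets no bottleneck saturated by $q$.

\begin{lem}\label{lem:test}
Suppose that the layout is nested, or that every connected component of every $\supp\dd A_r$ contains the $g_r$-image of a set of slack slots of positive measure. Under any control, in any DUE of $\Pi(q,u)$ that satisfies the QRP, almost every type $(r,a)$ has stamp $a$, slot $t_a$ and trip cost $0$.
\end{lem}
\begin{proof}
Let $P$ be the toll in Definition~\ref{dfn:qrp}. By Lemma~\ref{lem:dso}(a), $(x^\circ,P)$ is optimal. Thus $\rho_P(r,a)=P_r(t_a)-u_r(t_a)$ for $\dd A_r$-a.e.\ $a$. Any type $(r,b)$ can also choose $t_a$, so $\rho_P(r,b)\le\rho_P(r,a)+\psi(a-b)$. By continuity and symmetry,
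\begin{align*}
|\rho_P(r,a)-\rho_P(r,b)|\le(a-b)^2\qquad\forall a,b\in\supp\dd A_r .
\end{align*}
Cover the support by $n$ intervals of length $O(1/n)$. The range of $\rho_P$ then has Lebesgue measure $O(1/n)$ for every $n$, so it is null. In particular, $\rho_P$ is constant on each connected component.

If the layout is nested, Proposition~\ref{pro:dso} applied to $u$ and $P$ now gives $\rho_P=0$. In the other case, (O2) forces $P_r=u_r=0$ at a.e.\ slack slot, since flow could be added there. Again $\rho_P=0$ on every component.

Suppose that type $(r,a)$ has a slot $t$ with $c_r(a,t)+P_r(t)=0$, as almost every type does by the QRP. Since $c_r(b,t)+P_r(t)\ge0$ for all $b\in\supp\dd A_r$, the point $a$ is a nearest point of the support to $g_r(t)$. If $g_r(t)\ne a$, then $a$ is an endpoint of one of the countably many intervals that form the complement of the support. These endpoints are $\dd A_r$-null. So almost every type has $t=t_a$. Its delay is $P_r(t)=u_r(t)$, and its stamp is $g_r(t)=a$.
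\end{proof}

We can now prove the theorem. Take the optimal pair $(x,\theta)$ that Theorem~\ref{thm:main}(a) associates with the given DUE, and take $q$, $u$ and $g$ from Lemma~\ref{lem:dso}. Almost every commuter with slot $t$ has stamp $t-\theta_r(t)=g_r(t)$. Hence $A$ is the pattern used to define $\Pi(q,u)$, and the seniority control has $T_r=g_r^{-1}$ $\dd A_r$-a.e.

Under the other control, $\Pi(q,u)$ has a DUE that satisfies the QRP. By Lemma~\ref{lem:test}, its departure pattern is $A$, and that control also has $T_r=g_r^{-1}$ $\dd A_r$-a.e. \qed

\subsection{Proof of Theorem~\ref{thm:class}}
By Proposition~\ref{pro:control} and Theorem~\ref{thm:main}, (a) implies (b) and (c). Suppose now that the layout is not nested. We construct one network on which both (b) and (c) fail. The reference point of each route is its origin.

\paragraph{The network}
If (N1) fails, there are links $\ell_1,\ell_2$ and routes $r_0,r_1,r_2$ such that $r_0$ uses $\ell_1$ and later $\ell_2$, $r_1$ uses $\ell_1$ but not $\ell_2$, and $r_2$ uses $\ell_2$ but not $\ell_1$. Put $e=\ell_1$.

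Otherwise (N2) fails. Then some route $r_0$ uses links $\ell_1,e,\ell_2$ in this order, and another route uses $\ell_1$ and $\ell_2$ but not $e$. Let both $r_1$ and $r_2$ denote that other route.

In either case, set $d_e=10$ and let all other free-flow times be zero. Give $\ell_1$ and $\ell_2$ capacity $1$ and all other links capacity $4$. We use three \emph{streams}, indexed by $t\in[0,6]$. Streams $0$ and $1$ use slot $t$ of $r_0$ and $r_1$, and stream $2$ uses slot $t+10$ of $r_2$. Streams $0$ and $1$ pass $\ell_1$ at clock time $t$, and streams $0$ and $2$ pass $\ell_2$ at clock time $t+10$. If $r_1=r_2$, streams $1$ and $2$ also pass the other of these two links, but they meet no other stream there. The rates $(q_0,q_1,q_2)(t)$ are therefore feasible exactly when
\begin{align*}
q_0+q_1\le1,\qquad q_0+q_2\le1,
\end{align*}
and the links of capacity $4$ are never saturated.

Let $\pi_1,\pi_2$ be functions supported on $[0,6]$. Charge $\pi_1(t)$ at $\ell_1$ at clock time $t$, and $\pi_2(t)$ at $\ell_2$ at clock time $t+10$. The three streams then pay $\pi_1+\pi_2$, $\pi_1$ and $\pi_2$. Let $u$ be the resulting tolls on $r_0,r_1,r_2$, and zero on other routes.

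In each example below, $\pi_i>0$ only when $q_0+q_i=1$, so $q$ maximizes $\int u\cdot q\,\dd t$. All slopes of $u$ are below $1$. Each stream that is used occupies one interval, which ends in slack slots. Hence Lemma~\ref{lem:test} applies.

\paragraph{No real-time control supports the QRP}
Consider two test populations with the following flows and tolls. Each toll is the piecewise linear function through the listed points and is zero elsewhere.
\begin{center}
\begin{tabular}{lll}
\hline
 & Population I & Population II\\
\hline
$q$ on $[0,1]$ & $(1/2,\,1/2,\,0)$ & $(1/2,\,1/2,\,0)$\\
$q$ on $[1,5]$ & $(1/2,\,1/2,\,0)$ & $(1/3,\,2/3,\,2/3)$\\
$q$ on $[5,6]$ & $(1/4,\,1/4,\,0)$ & $(1/4,\,1/4,\,1/4)$\\
$\pi_1$ & $(0,0),(4,2),(5,0)$ & $(0,0),(1,1/2),(4,3/2),(5,0)$\\
$\pi_2$ & $0$ & $(1,0),(4,1),(5,0)$\\
\hline
\end{tabular}
\end{center}
For $t\in[0,4]$, streams $0$ and $1$ have $\dot g=q$ and $g(4)\ge3/2$ in both populations. Each of them therefore departs at rate $1$ during $[0,3/2]$. Stream $2$ does not depart before time $11$. The two departure patterns thus agree up to clock time $3/2$.

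Suppose that a real-time control supports the QRP. By Lemma~\ref{lem:test}, it produces the listed flows from these two patterns. Under pattern I, a mass $3/4$ of stream $0$ receives slots before $3/2$. Under pattern II, a mass $1/2+1/3=5/6$ of stream $1$ does so. By \eqref{eq:order}, these commuters pass $\ell_1$ during $[0,3/2)$ under their respective patterns. Since the control is real-time, both masses do so under the same pattern. But $3/4+5/6>3/2$, which contradicts \eqref{eq:cap}.

\paragraph{No control enforces the QRP}
Let $q=(1,0,0)$ on $[0,2]$ and $q=(1/4,1/4,1/4)$ on $[2,3]$. Put $w(t)=(1-|t-1|)^+/2$. Let $\Pi_1$ and $\Pi_2$ be the test populations for $(\pi_1,\pi_2)=(w,0)$ and $(\pi_1,\pi_2)=(0,w)$. They have the same departure pattern $A$ and the same assignment $x^\circ$.

Suppose that a control enforces the QRP, and let $T$ be the slot functions that it assigns to $A$. By Lemma~\ref{lem:test}, almost every type $(r,a)$ of either population finds the stamp $a$ optimal under $T$, with slot $t_a$ and cost $0$. Form a third population $\Pi$ from the types of streams $0$ and $1$ in $\Pi_1$ and the types of stream $2$ in $\Pi_2$. The same stamps produce the pattern $A$, so they form a DUE of $\Pi$.

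This DUE must satisfy the QRP with some optimal toll $P$ of $\Pi$. Then $\rho_P=0$ a.e., and hence everywhere by continuity. Moreover, $P_{r_0}=w$ a.e.\ on $[0,2]$.

Let $(x,P)$ be an optimal pair for $\Pi$. By (O1) and the nearest-point argument in Lemma~\ref{lem:test}, $x$ gives the types of stream $0$ their slots $t_a$. They saturate $\ell_1$ during $[0,2]$ and $\ell_2$ during $[10,12]$. By (O1), the other types use only slots with $c\le0$. For a type of stream $1$, \eqref{eq:test} shows that such a slot is $t_a$ or lies in $(0,2)$. For a type of stream $2$, it is $t_a$ or lies in $(10,12)$. No capacity is left in these two intervals, so $x=x^\circ$.

Now let $|t-1|\le1/10$. Then $w(t)\ge9/20$ and $\psi(t-w(t)-2)\le1/5$. Applying $c+P\ge0$ to the earliest types of streams $1$ and $2$ gives
\begin{align*}
P_{r_1}(t)+P_{r_2}(t+10)\ge2w(t)-2/5>w(t)=P_{r_0}(t)\qquad\text{for a.e. such } t.
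\end{align*}
Replacing the rates $(1,0,0)$ by $(0,1,1)$ on this interval is feasible and increases $\int P\cdot q\,\dd t$. This contradicts (O2). \qed

\subsection{Proofs of Theorems~\ref{thm:pareto} and~\ref{thm:book}}
For Theorem~\ref{thm:pareto}(a), let $(x,\theta)$ be the optimal pair of Theorem~\ref{thm:main}(a). Its flow is feasible, so no queue forms if each commuter's stamp equals his or her slot. Any choice then costs $c_r(k,t)+\theta_r(t)$, and (O1) is the equilibrium condition. The cost is $\rho_\theta(k)$, as before.

For the other statements, note that for $\kappa>0$, the pair $(x,P)$ is optimal for $c$ if and only if $(x,P/\kappa)$ is optimal for $c/\kappa$.

With the delay fee, the trip cost is $1+\lambda$ times \eqref{eq:trip} for the cost function $c/(1+\lambda)$. This function satisfies Assumption~\ref{asm:cost}. Theorem~\ref{thm:main} and Proposition~\ref{pro:dso} then give Theorem~\ref{thm:pareto}(b).

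With booking, the flow $\dot D$ is feasible, so nobody is delayed and values of time affect only $\hat c$. The money cost is $\lambda$ times \eqref{eq:trip} for the cost function $\hat c/\lambda$. Theorem~\ref{thm:main} then gives Theorem~\ref{thm:book}. \qed

\end{document}
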